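# Counting diagonal blocks without penalization: phase transitions between one and two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares needs a penalty to count the change-points of a sequence, but Brault et al. (2017) showed that it needs none to count the diagonal blocks of a matrix. We ask where, between these two problems, the penalty becomes necessary. We give the entries at distance $d$ from the diagonal Gaussian noise of precision $w_d\sim\beta d^{-\alpha}$. Unpenalized weighted least squares recovers the blocks exactly if and only if $\alpha\le1$. For $1<\alpha\le2$ there is a critical signal strength: the number of spurious blocks is bounded in probability above it, and proportional to the matrix size below it. Their density jumps at the critical point if $\alpha<3/2$ and vanishes continuously if $\alpha\ge3/2$. For $\alpha>2$ no signal is strong enough. If the number of blocks is capped and short blocks are excluded, consistency holds for $\alpha<2$ and fails for $\alpha>2$. For $\alpha=2$ its threshold is $\beta\lambda^2=8$, where $\lambda$ is the weakest contrast.

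## 1. Introduction

In the least-squares segmentation of a sequence, an additional change-point never worsens the fit. The number of change-points is therefore selected with a penalty, as in Yao (1988) and Lavielle and Moulines (2000).

A two-dimensional version arises with Hi-C data, which measure contacts between positions on a chromosome. Lévy-Leduc et al. (2014) fit constant diagonal blocks on a constant background by dynamic programming. Brault et al. (2017) proved that this fit estimates the number of blocks consistently with no penalty. They assume i.i.d. sub-Gaussian noise, a fixed cap $K_{\max}$ on the number of blocks, and a minimal block length much larger than $\sqrt n(\log n)^{1/4}$. Other block models for Hi-C data are studied by Brault, Chiquet and Lévy-Leduc (2016), Brault, Ouadah, Sansonnet and Lévy-Leduc (2016), and Wang et al. (2019).

The diagonal of such a matrix is itself a noisy piecewise constant sequence. So a penalty is needed if only the diagonal is observed, and is not needed if every entry is observed equally well. *How much information away from the diagonal does it take to replace the penalty?* We have not found this question treated.

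We answer it when the precision at distance $d$ decays like $d^{-\alpha}$. The case $\alpha=0$ contains the Gaussian model of Brault et al. (2017), and as $\alpha$ grows the information concentrates near the diagonal. Such a decay is natural for normalized Hi-C data, because the counts decay with distance. Lieberman-Aiden et al. (2009) observed an exponent close to $1$, against $3/2$ for an equilibrium polymer.

The table describes the estimated number of blocks as $n\to\infty$. Here $K^\star$ is the true number, $\underline\lambda$ is the weakest contrast between a block and the background, and $\lambda_c$ is a critical value.

| Decay | No constraint | Cap and minimal length |
|---|---|---|
| $0\le\alpha\le1$ | $K^\star$ | $K^\star$ |
| $1<\alpha<3/2$ | $O_{\mathbb P}(1)$ if $\underline\lambda>\lambda_c$, order $n$ if $\underline\lambda<\lambda_c$; discontinuous transition | $K^\star$ |
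| $3/2\le\alpha<2$ | same two phases; continuous transition | $K^\star$ |
| $\alpha=2$ | same two phases; continuous transition | $K^\star$ if $\beta\underline\lambda^2>8$, $K_{\max}$ if $\beta\underline\lambda^2<8$ |
| $\alpha>2$ | order $n$ | $K_{\max}$ |

These exponents have counterparts in statistical mechanics. The exponent $2$ is the borderline for long-range order in one dimension (Dyson, 1969; Newman and Schulman, 1986; Aizenman and Newman, 1986). The exponent $3/2$ reflects the rounding of transitions by disorder (Imry and Ma, 1975; Aizenman and Wehr, 1990). The closest result is that of Lacoin (2017): pinning with jump cost $\ell^\zeta$ has a first-order transition exactly when $\zeta>1/2$. We borrow his idea of fixing the long jumps and applying concentration. His theorems do not apply here, since our noise is attached to intervals and correlated at all scales, and a mean is fitted in each block.

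Section 2 defines the model and Section 3 gives the results. Section 4 discusses them, and Section 5 completes the proofs.

## 2. Statistical framework

### 2.1. Modeling

Intervals are sets of consecutive integers. For an interval $I$, let $D(I)=\{(i,j):i,j\in I,\ i\le j\}$. A segmentation $t$ of an interval $B$ is a partition of $B$ into $|t|$ intervals, called blocks. Its boundaries include the two ends of $B$. The entries that it assigns to the background form the set
$$\partial t=D(B)\setminus\bigcup_{I\in t}D(I).$$

Fix $0=\tau_0<\dots<\tau_{K^\star}=1$. The true segmentation $t^\star$ of $[1,n+1)$ has boundaries $t_k^\star=\lfloor n\tau_k\rfloor+1$ and blocks $B_k=[t^\star_{k-1},t^\star_k)$. We observe
$$Y_{ij}=\mu_{ij}+\xi_{ij}/\sqrt{w_{j-i}},\qquad 1\le i\le j\le n,$$
where $\mu_{ij}=\mu_k^\star$ on $D(B_k)$ and $\mu_{ij}=\mu_0^\star$ on $\partial t^\star$. Neither the levels $\mu_k^\star$ nor the known weights $w_d$ depend on $n$. Put $\lambda_k=\mu_k^\star-\mu_0^\star$. We assume:

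**(A1)** The $\xi_{ij}$ are independent standard Gaussian variables.

**(A2)** $w_d>0$ for all $d\ge0$, and $w_d\sim\beta d^{-\alpha}$ for some $\beta>0$ and $\alpha\ge0$.

**(A3)** $\underline\lambda=\min_{1\le k\le K^\star}|\lambda_k|>0$.

### 2.2. Inference

For a set $E$ of entries, let $W(E)=\sum_Ew_{j-i}$ and $\overline Y_E=\sum_Ew_{j-i}Y_{ij}/W(E)$. The weighted form of the criterion of Lévy-Leduc et al. is
$$Q_n(t)=\sum_{I\in t}\sum_{D(I)}w_{j-i}\big(Y_{ij}-\overline Y_{D(I)}\big)^2+\sum_{\partial t}w_{j-i}(Y_{ij}-\widehat\mu_0)^2 .$$
The baseline estimate does not depend on $t$, and we only require:

**(A4)** $\widehat\mu_0\to\mu_0^\star$ in probability.

Brault et al. (2017) average over a corner of the matrix known to lie in the background. The weighted average has variance $O(n^{\alpha-2})$, so it satisfies (A4) when $\alpha<2$. For $\alpha\ge2$ one may think of $\mu_0^\star$ as known.

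We study two estimators, neither of them penalized.

- The *free* estimator $\widehat t$ minimizes $Q_n$ over all segmentations, and $\widehat K=|\widehat t|$.
- The *constrained* estimator $\widetilde t$ minimizes $Q_n$ over segmentations with at most $K_{\max}$ blocks, each of length at least $n\Delta_n$, and $\widetilde K=|\widetilde t|$. Here $K_{\max}>K^\star$ is fixed, $\Delta_n\to0$ and $n\Delta_n\to\infty$.

The second is the estimator of Brault et al. (2017). Their upper bound on block lengths can be added to it without changing any proof, provided $t^\star$ satisfies that bound.

## 3. Theoretical results

Assumptions (A1)–(A4) hold throughout, and "w.h.p." means with probability tending to one. We write $d_H$ for the Hausdorff distance between sets of boundaries.

For $\alpha>1$, define
$$\overline w=\sum_{d\ge0}w_d,\qquad V_x=\sum_{d\ge1}\min(d,x)\,w_d .$$
Consider an array whose mean is $\lambda$ everywhere, and let $M_\lambda(B)$ be the maximum of $\sum_{I\in t}W(D(I))\overline Y_{D(I)}^2$ over the segmentations $t$ of $B$. Set
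$$\gamma(\lambda)=\sup_{m\ge1}\frac{\mathbb E M_\lambda([0,m))}{m}-\lambda^2\overline w,\qquad \lambda_c=\sup\{\lambda>0:\gamma(\lambda)>0\}.\tag{1}$$
A single long block explains about $\lambda^2\overline w$ per row, so $\gamma$ is the gain per row from breaking it up. The number $\lambda_c$ depends only on the weights.

**Theorem 1.**

*(i) If $\alpha\le1$, then $\widehat t=t^\star$ w.h.p.*

*(ii) If $\alpha>1$, then $\liminf_n\mathbb P(\widehat K>q)>0$ for every integer $q$.*

*Remark 1.* For constant weights and Gaussian noise, part (i) removes the cap and the minimal length from the theorems of Brault et al. (2017). It also replaces their error $o_{\mathbb P}(n)$ by exact recovery.

The recovery results rest on the following lower bound, proved in Section 5.4.

**Lemma 1.** *Let $\alpha\le2$, and suppose that one of the following holds:*

*(a) all segmentations are allowed, and either $\alpha\le1$ or $\underline\lambda>\lambda_c$;*

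*(b) the segmentations with at most $K_{\max}$ blocks are allowed, and either $\alpha<2$ or $\beta\underline\lambda^2>8$.*

*Then there is $c>0$ such that, uniformly over allowed $t$,*
$$Q_n(t)-Q_n(t^\star)\ge c\,W(\partial t\,\triangle\,\partial t^\star)-O_{\mathbb P}(1).$$

*Proof of Theorem 1.* If $\alpha\le1$, Lemma 1 gives $W(\partial\widehat t\,\triangle\,\partial t^\star)=O_{\mathbb P}(1)$. A segmentation $t\ne t^\star$ either cuts a true block or merges two adjacent true blocks. In both cases
$$W(\partial t\,\triangle\,\partial t^\star)\ge\sum_{1\le d\le\min_k|B_k|/2}w_d\longrightarrow\infty .$$
This proves (i). Part (ii) is proved in Section 5.5. ∎

**Theorem 2.** *Let $\alpha>1$.*

*(i) If $\underline\lambda>\lambda_c$, then $d_H(\widehat t,t^\star)=O_{\mathbb P}(1)$, and hence $\widehat K=O_{\mathbb P}(1)$.*

*(ii) If $\underline\lambda<\lambda_c$, there is $\rho>0$ such that $\widehat K\ge\rho n$ w.h.p.*

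*(iii) One has $\lambda_c^2\ge1/V_1$, and $\lambda_c\le\lambda$ for every $\lambda>0$ such that*
$$\sqrt2\sum_{\ell\ge1}e^{-\lambda^2V_\ell/8}\le1.\tag{2}$$
*The value $\lambda_c$ is finite if and only if $\alpha\le2$. If $\alpha=2$, then $\beta\lambda_c^2\ge8$, and $\beta\lambda_c^2\to8$ as $w_1\to\infty$ with the other weights fixed.*

*Remark 2.* There is thus no range of signal strengths in which the number of spurious blocks diverges sublinearly. A union bound would only prove (i) under a condition like (2). Lemma 2 reaches $\lambda_c$ by a stopping-time argument.

*Proof of Theorem 2.* Parts (ii) and (iii) are proved in Sections 5.6 and 5.8. By (iii), we may assume $\alpha\le2$ in (i). Suppose $d_H(t,t^\star)=h$. Then one of the two segmentations has a boundary $s$ such that $[s-h,s+h)$ lies in a single block of the other. Hence
$$W(\partial t\,\triangle\,\partial t^\star)\ge U_h:=\sum_{d=1}^hd\,w_d .\tag{3}$$
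Since $U_h\to\infty$, Lemma 1 gives (i). ∎

**Theorem 3.**

*(i) If $1<\alpha<3/2$, there is $\rho_0>0$, depending only on the weights, such that $\widehat K\ge\rho_0|B_k|$ w.h.p. whenever $|\lambda_k|<\lambda_c$.*

*(ii) If $3/2\le\alpha\le2$, then for each $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$ and the weights, such that $\widehat K\le\varepsilon n$ w.h.p. whenever $\underline\lambda\ge\lambda_c-\eta$.*

*Remark 3.* Over $L$ indices, the gain of a fragmented fit fluctuates by about $\sqrt L$, while isolating a block of length $L$ costs about $L^{2-\alpha}$. These balance at $\alpha=3/2$. The proofs are in Sections 5.6 and 5.7.

**Theorem 4.**

*(i) If $\alpha<2$, or if $\alpha=2$ and $\beta\underline\lambda^2>8$, then $\widetilde K=K^\star$ w.h.p. and $d_H(\widetilde t,t^\star)=O_{\mathbb P}(1)$.*

*(ii) If $\alpha>2$, or if $\alpha=2$ and $\beta\underline\lambda^2<8$, then $\widetilde K=K_{\max}$ w.h.p.*

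*Proof.* For large $n$, $t^\star$ satisfies the constraints. In case (i), Lemma 1 and (3) therefore give $d_H(\widetilde t,t^\star)=O_{\mathbb P}(1)$. The spacings of both segmentations tend to infinity, so their boundaries are in bijection w.h.p. Part (ii) is proved in Section 5.8. ∎

## 4. Discussion

Brault et al. (2017) explain their result by the fact that a spurious boundary has a positive deterministic cost. That is true here for every $\alpha$, so positivity alone does not decide whether a penalty is needed. Two costs matter. Detaching one index from the end of a block costs about $\lambda^2\sum_{d\le n}w_d$, and the free estimator is consistent when this diverges. Cutting a block in the middle costs about $\lambda^2\sum_{d\le n}dw_d$, and the constrained estimator changes behavior when this crosses $8\log n$.

The failures need not come from a lack of information. If adjacent blocks have different means, a penalized fit to the diagonal alone counts them consistently for every $\alpha$.

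We have no closed formula for $\lambda_c$. We leave open the behavior at $\underline\lambda=\lambda_c$, beyond Theorem 3(ii), and the case $\beta\underline\lambda^2=8$ of Theorem 4. The proofs use Gaussian noise, which is an idealization for sparse Hi-C counts.

## 5. Proofs

The letters $c,C$ denote positive constants that may change from line to line. Lemmas 4–6 and the standard inequalities that we use are collected in Section 5.9.

### 5.1. Decomposition of the criterion

Extend the noise to all $i\le j$ in $\mathbb Z$. For $W(E)<\infty$, let
$$N(E)=\sum_E\sqrt{w_{j-i}}\,\xi_{ij},\qquad Z(E)=N(E)/\sqrt{W(E)}.$$
For observed entries, let $y_E=\overline Y_E-\widehat\mu_0$. We write $W_I,Z_I,y_I$ when $E=D(I)$. Put $e_n=\mu_0^\star-\widehat\mu_0$ and $\widehat\lambda_k=\lambda_k+e_n$.

Minimizing $Q_n$ amounts to maximizing $S(t)=\sum_{I\in t}S(I)$, where $S(I)=W_Iy_I^2$. If $D(I)$ is split into parts $P$, then
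$$S(I)=\sum_PW(P)y_P^2-\sum_PW(P)(y_P-y_I)^2.\tag{4}$$
For any two distinct parts $P,P'$, the last sum is at least
$$\frac{W(P)W(P')}{W(P)+W(P')}(y_P-y_{P'})^2.\tag{5}$$

Let $R(a,b)=[-a,0)\times[0,b)$, and let $\omega(a,b)$ be its weight. Then $\omega(a,b)\ge U_{\min(a,b)}$. For $\alpha\le2$ we have $U_\ell\ge c\log(1+\ell)$.

**Blocks that straddle a true boundary.** A segmentation has fewer than $K^\star$ such blocks. For such a block $I$, the set $R_I=D(I)\cap\partial t^\star$ is the disjoint union of the nonempty rectangles $(I\cap B_k)\times(I\cap[t_k^\star,\infty))$. Each is a translate of some $R(a,b)$ to a true boundary. Moreover,
$$W(R_I)y_{R_I}^2\le2e_n^2W(R_I)+2Z(R_I)^2.\tag{6}$$

**Inside a true block.** Within $B_k$ we have $S=S_{\widehat\lambda_k}$, where
$$S_\lambda(t)=\sum_{I\in t}\big(\lambda\sqrt{W_I}+Z_I\big)^2 .$$
By symmetry of the noise, we may assume $\lambda_k>0$ whenever we study one true block. For a segmentation $t$ of $B$, let $\chi(t)=\sum_{I\in t}Z_I^2$ and
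$$G_\lambda(t)=\chi(t)-2\lambda N(\partial t)-\lambda^2W(\partial t).$$
Then $S_\lambda(t)-S_\lambda(B)=G_\lambda(t)-Z_B^2\le G_\lambda(t)$.

For $\alpha>1$ we also use a one-sided version. Let $\partial^+t=\bigcup_{[a,b)\in t}[a,b)\times[b,\infty)$, whose weight is $A(t)=\sum_{I\in t}V_{|I|}$, and put
$$g_\lambda(t)=\chi(t)-2\lambda N(\partial^+t)-\lambda^2A(t).$$
This is additive over blocks and depends only on the rows indexed by $B$. It satisfies
$$S_\lambda(t)=g_\lambda(t)+\lambda^2\overline w|B|+2\lambda N(\{(i,j):i\in B,\ j\ge i\}).\tag{7}$$

Since $\chi\ge0$, for $0<\lambda'<\lambda$ we have
$$g_\lambda(t)/\lambda\le g_{\lambda'}(t)/\lambda'-(\lambda-\lambda')A(t).\tag{8}$$
Since $\chi(t)$ and $N(\partial^+t)$ are independent,
$$\mathbb E\,e^{g_\lambda(t)/4}=2^{|t|/2}e^{-\lambda^2A(t)/8}.\tag{9}$$
For every $\alpha$, (8) and (9) also hold for $G$, with $W(\partial t)$ in place of $A(t)$.

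The function $V$ is concave and increasing, with $V_0=0$. Thus it is subadditive and $V_x/x$ is nonincreasing. We have $V_x\sim cx^{2-\alpha}$ for $1<\alpha<2$, and $V_\ell\sim U_\ell\sim\beta\log\ell$ for $\alpha=2$. For $\alpha>2$, $V$ is bounded.

**The function $\gamma$.** Let $F_\lambda(B)$ be the maximum of $g_\lambda$ over the segmentations of $B$. It is superadditive. The trivial segmentation gives the lower bound below, and (9) with Jensen's inequality gives the upper bound:
$$1-\lambda^2V_m\le\mathbb EF_\lambda([0,m))\le4m\log(1+\sqrt2).$$
By (1), (7) and Kingman's theorem, almost surely
$$F_\lambda([0,m))/m\to\gamma(\lambda)=\sup_m\mathbb EF_\lambda([0,m))/m\in[0,4].\tag{10}$$
By (8), $\gamma(\lambda)/\lambda$ is nonincreasing. So $\gamma>0$ on $(0,\lambda_c)$ and $\gamma=0$ on $(\lambda_c,\infty)$. Taking $m=1$ gives $\gamma(\lambda)\ge1-\lambda^2V_1$. Finally, $\gamma$ is a supremum of continuous functions, hence lower semicontinuous, so $\gamma(\lambda_c)=0$ when $\lambda_c$ is finite.

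### 5.2. Segmentations of a half-line

**Lemma 2.** *Let $\alpha>1$, and let $X$ be the supremum of $g_\lambda(t)$ over the segmentations of all intervals $[0,s)$, $s\ge1$. If $\lambda>\lambda_c$, then $\mathbb P(X>x)\le Ce^{-cx}$ for $x\ge0$. If the supremum is restricted to $|t|\le K_{\max}$, the same bound holds whenever $\sum_\ell e^{-\lambda^2V_\ell/8}<\infty$.*

*Proof.* In the restricted case, (9) gives
$$\mathbb Ee^{X/4}\le\sum_{K\le K_{\max}}\Big(\sqrt2\sum_\ell e^{-\lambda^2V_\ell/8}\Big)^K<\infty.$$

In the unrestricted case, fix $\lambda'\in(\lambda_c,\lambda)$ and put $\delta=\lambda-\lambda'$. Let $\sigma\ge1$ be a bounded random integer such that $\{\sigma=s\}$ depends only on rows $0,\dots,s-1$. We claim that
$$\mathbb EF_{\lambda'}([0,\sigma))\le0.\tag{11}$$
Indeed, restart the same rule at row $\sigma$, and continue in this way. This produces i.i.d. copies $(\sigma_k,F_k)$ of $(\sigma,F_{\lambda'}([0,\sigma)))$ with
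$$F_1+\dots+F_k\le F_{\lambda'}([0,\sigma_1+\dots+\sigma_k)).$$
The right side is $o(k)$ by (10), which proves (11).

Fix $u\ge\max(1,V_1)$ and an integer $r\ge1$ with $V_r\le u$. Let $\mathcal T$ be the set of segmentations $t$ of intervals $[0,s)$, $s\le r$, with $A(t)\le u$. Let
$$\mathcal E=\{g_{\lambda'}(t)/\lambda'<\delta u/4\text{ for all }t\in\mathcal T\},\qquad p=\mathbb P(\mathcal E).$$
Let $\sigma$ be the first $s$ at which a segmentation of $[0,s)$ in $\mathcal T$ violates this inequality, with $\sigma=r$ on $\mathcal E$. On $\mathcal E$, bound $F_{\lambda'}$ from below by using the single block $[0,r)$. Then (11) and the Cauchy–Schwarz inequality give
$$0\ge(1-p)\delta u/4-\lambda'up-2\sqrt{up}.$$
Hence $p\ge p_0>0$, with $p_0$ independent of $u$ and $r$.

Only finitely many linear forms of the noise are involved, so we may regard it as a finite-dimensional standard Gaussian vector. Let $z=\delta\sqrt u/10$. By (17), except with probability $e^{-z^2/4}/p_0$, the noise lies within distance $z$ of a point of $\mathcal E$. Denote the values at that point by $\chi^\circ,N^\circ$. For $t\in\mathcal T$,
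$$\frac{\chi(t)}\lambda\le\frac{(\sqrt{\chi^\circ(t)}+z)^2}{\lambda'+\delta}\le\frac{\chi^\circ(t)}{\lambda'}+\frac{z^2}\delta,\qquad |N(\partial^+t)-N^\circ(\partial^+t)|\le z\sqrt u.$$
Since $z^2/\delta+2z\sqrt u\le\delta u/4$, we obtain
$$g_\lambda(t)/\lambda\le\delta\,(u/2-A(t))\qquad\text{for all }t\in\mathcal T.\tag{12}$$

A segmentation of $[0,s)$ has $A(t)\ge V_s$. Take $r$ as large as possible, or let $r\to\infty$ if there is no largest choice. Then (12) holds for all $t$ with $A(t)\le u$, except with probability $Ce^{-cu}$.

Apply this with $u=2^kx$ for all $k\ge0$, where $x\ge\max(1,V_1)$. The right side of (12) is negative when $A(t)>u/2$. Therefore $\mathbb P(X>\lambda\delta x/2)\le\sum_kCe^{-c2^kx}$. ∎

### 5.3. Segmentations of one true block

**Lemma 3.** *Let $\alpha\le2$, and let $\lambda>0$ satisfy (a) or (b) of Lemma 1 in place of $\underline\lambda$. The maximum of $G_\lambda$ over the allowed segmentations of $B=[0,m)$ is $O_{\mathbb P}(1)$ as $m\to\infty$.*

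*Proof for $\alpha\le1$.* Single out a longest block $J$ of $t$. Every other block has length at most $m/2$, and so has at least $m/4$ indices on one side. Each entry of $\partial t$ joins two blocks, whence
$$W(\partial t)\ge\frac12\sum_{I\ne J}\omega(|I|,\lceil m/4\rceil).$$
The lengths to the left and to the right of $J$ determine $t$. By (9),
$$\mathbb E\sum_te^{G_\lambda(t)/4}\le\sqrt2\Big(\sum_{q\ge0}x_m^q\Big)^2,\qquad x_m=\sqrt2\sum_{1\le\ell\le m/2}e^{-\lambda^2\omega(\ell,\lceil m/4\rceil)/16}.$$
Each term of $x_m$ tends to zero because $\sum_dw_d=\infty$. Also $\omega(\ell,\lceil m/4\rceil)\ge U_{\lceil\ell/2\rceil}\ge c\ell$. So $x_m\to0$ by dominated convergence, and Markov's inequality concludes.

*Proof for $1<\alpha\le2$.* Apply Lemma 2 at a slightly smaller value of $\lambda$, and then (8). This gives $c_1>0$ such that every allowed segmentation $t'$ starting at $s$ satisfies
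$$g_\lambda(t')\le X_s-c_1A(t').\tag{13}$$
The $X_s\ge0$ are identically distributed with an exponential tail. In particular $\max_{s\in B}X_s=O_{\mathbb P}(\log m)$.

Let $t$ maximize $G_\lambda$, and let $J=[r,m-r')$ be a longest block of $t$.

*Step 1: $J$ is long.* Comparison with the trivial segmentation gives $G_\lambda(t)\ge0$. Since $\partial^+t=\partial t\cup(B\times[m,\infty))$ and $V_m\to\infty$,
$$g_\lambda(t)\ge-(\lambda^2+o_{\mathbb P}(1))V_m.\tag{14}$$
By (13), $A(t)\le C_1V_m$ w.h.p., where $C_1=2\lambda^2/c_1$. For fixed $\eta>0$, the blocks of length at most $\eta m$ then cover at most
$$\frac{\eta m}{V_{\eta m}}A(t)\le2C_1\eta^{\alpha-1}m$$
indices. Thus $|J|>\eta m$ w.h.p. when $\eta$ is small.

If $\alpha<2$, we claim that $|J|/m\to1$ in probability. A union bound gives $g_\lambda(I)\le-\lambda^2V_{|I|}+o_{\mathbb P}(V_m)$ uniformly over intervals $I\subset B$. There are at most $1/\eta$ blocks longer than $\eta m$. The other blocks form at most $1+1/\eta$ runs, each contributing at most $O_{\mathbb P}(\log m)$ to $g_\lambda(t)$ by (13). So (14) yields
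$$(1+o_{\mathbb P}(1))V_m\ge\sum_{I\in t,\ |I|>\eta m}V_{|I|}\ge(1-2C_1\eta^{\alpha-1})\,m\,\frac{V_{|J|}}{|J|}.$$
Hence $(1-2C_1\eta^{\alpha-1})(m/|J|)^{\alpha-1}\le1+o_{\mathbb P}(1)$. The claim follows because $\eta$ is arbitrary.

*Step 2: the two ends.* Let $t^L,t^R$ be the possibly empty parts of $t$ on either side of $J$. Let $\partial^-$ and $g^-$ be the mirror images of $\partial^+$ and $g$, built from the sets $(-\infty,a)\times[a,b)$. Put
$$T=\{i<r,\ j\ge m-r'\}\setminus\{i<0,\ j\ge m\}.$$
Then $\mathbf 1_{\partial t}=\mathbf 1_{\partial^+t^L}+\mathbf 1_{\partial^-t^R}-\mathbf 1_T$, so
$$G_\lambda(t)=g_\lambda(t^L)+g^-_\lambda(t^R)+Z_J^2+\lambda^2W(T)+2\lambda N(T).$$
Lemma 4 with $E=D(B)$ gives $Z_J^2=O_{\mathbb P}(1)$, because $W_J\ge w_0\eta m$ and $W_B\le\overline wm$. By (13) and its mirror image, with $q=\max(r,r')$,
$$G_\lambda(t)\le O_{\mathbb P}(1)-c_1V_q+\lambda^2W(T)+2\lambda N(T).$$

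If $\alpha=2$, then $T$ is the intersection of a quadrant with the fixed set $\{j-i>\eta m\}\cap\{i\in B\text{ or }j\in B\}$. This set has bounded weight, and Lemma 4 concludes.

If $\alpha<2$, Step 1 lets us assume $q\le\varepsilon m$ for any fixed $\varepsilon>0$. For small $\varepsilon$,
$$\lambda^2W(T)\le Cqm^{1-\alpha}\le C\varepsilon^{\alpha-1}V_q\le c_1V_q/2.$$
The probability that $2\lambda N(T)>x+c_1V_q/2$ for some such pair $(r,r')$ is at most $\sum_{q\ge1}(2q+1)e^{-c(x+V_q)}$. This bound does not depend on $m$ and tends to zero as $x\to\infty$. ∎

### 5.4. Proof of Lemma 1

Choose $\lambda<\underline\lambda$ to which Lemma 3 applies. Fix a small $\varepsilon<(\underline\lambda-\lambda)/2$, and work on the event $|e_n|\le\varepsilon$. Let $t^{(k)}$ be the trace of $t$ on $B_k$. By Lemma 3 and (8) for $G$,
$$S(t^{(k)})-S(B_k)\le O_{\mathbb P}(1)-cW(\partial t^{(k)}).$$
The sets $\partial t^{(k)}$ partition $\partial t\setminus\partial t^\star$. The sets $R_I$ of the straddling blocks partition $\partial t^\star\setminus\partial t$. It remains to show, uniformly over straddling $I$, that
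$$S(I)-\sum_kS(I\cap B_k)\le O_{\mathbb P}(1)-cW(R_I).\tag{15}$$

Write $R=R_I$, and let $J$ be the longest of the pieces $I\cap B_k$. Since $|I|\le K^\star|J|$, (A2) gives $W(R)\le W_I\le CW_J$. Use (4), (5) and $(y_J-y_R)^2\ge y_J^2/2-y_R^2$. The left side of (15) is then at most
$$2W(R)y_R^2-c_0W(R)y_J^2,$$
where $c_0>0$ does not depend on $\varepsilon$.

By the Cauchy–Schwarz inequality, $Z(R)^2$ is at most the sum of the values of $Z^2$ on the rectangles forming $R$. So Lemma 5 and (6) give
$$W(R)y_R^2\le2(\varepsilon^2+\varepsilon)W(R)+O_{\mathbb P}(1).$$

The interval $J$ has one end at a true boundary, and $W_J\ge w_0|J|$. A union bound over its length gives $L=O_{\mathbb P}(1)$ such that $|y_J|\ge\lambda/2$ for every such interval with $|J|\ge L$. If $|J|<L$, then $W(R)=O_{\mathbb P}(1)$. In both cases $W(R)y_J^2\ge\lambda^2W(R)/4-O_{\mathbb P}(1)$. Taking $\varepsilon$ small proves (15). ∎

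### 5.5. Proof of Theorem 1(ii)

For $b\ge s+2$, write $I=[s+1,b)$ and $R=\{s\}\times I$. Let
$$\Theta_s=\sup_b\big(Z_I^2/W_I+Z(R)^2\big).$$
This is almost surely finite, by the Borel–Cantelli lemma and Lemma 4, since $w_1\le W(R)\le V_1$. It depends neither on $n$ nor on $\xi_{11},\dots,\xi_{ss}$.

Suppose $|e_n|\le1$. By (4) and (5), detaching $s$ from the block $[s,b)$ increases $S$ by at least
$$\frac{w_0}2\big(Y_{ss}-\overline Y_{D(I)}\big)^2-W(R)y_R^2\ge\frac{\xi_{ss}^2}4-C(1+\Theta_s).$$
The event that the right side is positive for $s=1,\dots,q$ does not depend on $n$. It has positive probability, as one sees by revealing $\xi_{qq},\dots,\xi_{11}$ last, in that order. On this event the first $q$ blocks of $\widehat t$ are singletons. Since $|e_n|\le1$ w.h.p., the result follows. ∎

### 5.6. Proof of Theorems 2(ii) and 3(i)

Take $B=B_k$ with $0<\lambda=\lambda_k<\lambda_c$. Write $m=|B|$, $\gamma=\gamma(\lambda)>0$ and $\Gamma=\gamma+\lambda^2\overline w$. Let $t$ be the trace of $\widehat t$ on $B$.

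**The trace is nearly optimal.** By (4), (6) and a union bound, adding the true boundaries to $\widehat t$ lowers $S$ by at most $O_{\mathbb P}(V_n+\log n)=o_{\mathbb P}(n)$. So $t$ maximizes $S_{\widehat\lambda_k}$ up to $o_{\mathbb P}(m)$. Moreover $|S_{\widehat\lambda_k}^{1/2}-S_\lambda^{1/2}|\le|e_n|\sqrt{\overline wm}$ uniformly. Together with (7) and (10), this gives $S_\lambda(t)\ge\Gamma m-o_{\mathbb P}(m)$.

**A bound for any family of its blocks.** Let $\mathcal I$ be a family of $p\ge1$ disjoint subintervals of $B$. Let $M^{\mathcal I}$ be the maximum of $S_\lambda$ over the segmentations having these intervals among their blocks. Every interval $J$ satisfies $\mathbb EM_\lambda(J)\le\Gamma|J|$ and
$$\mathbb ES_\lambda(J)=\Gamma|J|-\psi_{|J|},\qquad\text{where }\ \psi_\ell=\gamma\ell+\lambda^2V_\ell-1\ge0.$$
Hence $\mathbb EM^{\mathcal I}\le\Gamma m-\sum_{I\in\mathcal I}\psi_{|I|}$.

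The variable $\sqrt{M^{\mathcal I}}$ is a 1-Lipschitz function of the noise. There are at most $\binom mp^2\le e^{2m\phi(p/m)}$ families, where $\phi(x)=x\log(e/x)$. Since $\sum_{p=1}^me^{-m\phi(p/m)}\to0$, Gaussian concentration shows that w.h.p., for all families,
$$\sqrt{M^{\mathcal I}}\le\sqrt{\mathbb EM^{\mathcal I}}+\sqrt{6m\phi(p/m)}.$$
Squaring, we obtain, uniformly over families $\mathcal I$ of blocks of $t$,
$$\frac1m\sum_{I\in\mathcal I}\psi_{|I|}\le(2\sqrt{6\Gamma}+6)\sqrt{\phi(|\mathcal I|/m)}+o_{\mathbb P}(1).\tag{16}$$

Take $\mathcal I=t$ and $x=|t|/m$. Then $\gamma\le x+C\sqrt{\phi(x)}+o_{\mathbb P}(1)$, so $x$ is bounded away from zero w.h.p. This proves Theorem 2(ii).

**The case $\alpha<3/2$.** Here $\Gamma\le4+\lambda_c^2\overline w$, which is finite by Theorem 2(iii). The constants below depend only on the weights. If $\lambda^2V_1\le1/2$, then $\gamma\ge1/2$, and the preceding bound is already uniform in $\lambda$. Otherwise there are constants $c,L_0$ such that $\psi_\ell\ge\gamma\ell+c\ell^{2-\alpha}$ for $\ell\ge L_0$.

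Choose $a\in(\alpha-1,1/2)$. Then $\sqrt{\phi(x)}\le Cx^a$ and $\theta=(2-\alpha)/(1-a)>1$. Fix $L\ge L_0$, and let $mx_L$ be the number of blocks of length at least $L$. By (16),
$$cL^{2-\alpha}x_L\le Cx_L^a+o_{\mathbb P}(1),$$
so $x_L\le CL^{-\theta}$ w.h.p. The blocks with lengths in $[L,2L)$ therefore cover at most $2CL^{1-\theta}m$ indices. Enlarge $L_0$ so that these bounds, for $L=2^jL_0$ and $j\ge0$, sum to at most $m/4$.

Since $x_L\le1/L$, (16) also shows that the blocks of length at least $L$ cover a fraction at most $C\sqrt{\phi(1/L)}/\gamma+o_{\mathbb P}(1)$. This is below $1/4$ w.h.p. for some fixed $L=2^jL_0$, where $j$ may depend on $\lambda$. Only finitely many scales lie below that one. So w.h.p. the blocks shorter than $L_0$ cover half of $B$, and $\widehat K\ge m/(2L_0)$. ∎

### 5.7. Proof of Theorem 3(ii)

Let $\kappa_\lambda(B)$ be the largest number of blocks in an $S_\lambda$-optimal segmentation of a subinterval of $B$. Consecutive blocks of an optimal segmentation are optimal for their union. Hence $\kappa_\lambda+1$ is subadditive. By Kingman's theorem, $\kappa_\lambda([0,L))/L$ converges almost surely and in mean to a constant $\rho(\lambda)$.

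**Above the critical point.** Let $B=[0,L)$ and $\lambda=\lambda_c+\delta$ with $\delta>0$. Put
$$\Omega=\lambda V_L+2\max_{[a,b)\subset B}|N([a,b)\times[b,\infty))|.$$
Since $V_L\ge c\log(1+L)$, we have $\mathbb E\Omega\le CV_L$, uniformly for bounded $\lambda$. Every single block $J\subset B$ satisfies $g_\lambda(J)/\lambda\ge-\Omega$ and $g_{\lambda_c}(J)/\lambda_c\ge-\Omega$.

Let $t$ be $S_\lambda$-optimal for $J\subset B$. It can be completed to a segmentation of $B$ with at most two further blocks. By (7) and (8),
$$-\Omega\le\frac{g_\lambda(t)}\lambda\le\frac{g_{\lambda_c}(t)}{\lambda_c}-\delta V_1|t|\le\frac{F_{\lambda_c}(B)}{\lambda_c}+2\Omega-\delta V_1|t|.$$
As $\gamma(\lambda_c)=0$, we have $\mathbb EF_{\lambda_c}(B)\le0$. Therefore
$$\mathbb E\kappa_{\lambda_c+\delta}(B)\le CV_L/\delta .$$
In particular $\rho(\lambda)=0$ for $\lambda>\lambda_c$.

**At the critical point.** The variable $\kappa_\lambda(B)$ is a fixed function of the array $(\lambda\sqrt{w_{j-i}}+\xi_{ij})_{D(B)}$. Take $\delta=a/\sqrt L$ with $a$ fixed. The likelihood ratio of the law of this array at $\lambda_c+\delta$ to its law at $\lambda_c$ has second moment $e^{\delta^2W_B}\le e^{a^2\overline w}$. By the Cauchy–Schwarz inequality, events of vanishing probability at $\lambda_c$ also have vanishing probability at $\lambda_c+\delta$. Thus $\kappa_{\lambda_c+\delta}(B)/L\to\rho(\lambda_c)$ in probability, and
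$$\rho(\lambda_c)\le\frac Ca\limsup_L\frac{V_L}{\sqrt L}.$$
The upper limit is finite because $\alpha\ge3/2$. Letting $a\to\infty$ gives $\rho(\lambda_c)=0$.

**Conclusion.** Fix $\nu\ge\lambda_c$, and choose $L$ with $\mathbb E\kappa_\nu(B)+1<\varepsilon L$. There are finitely many segmentations within $B$, and one that is not optimal at $\nu$ is not optimal near $\nu$. So
$$\kappa^\eta(B)=\max_{|\lambda-\nu|\le2\eta}\kappa_\lambda(B)$$
decreases to $\kappa_\nu(B)$ as $\eta\downarrow0$. Choose $\eta$ with $\mathbb E\kappa^\eta(B)+1<\varepsilon L$.

Suppose $|\lambda_k-\nu|\le\eta$, so that $|\widehat\lambda_k-\nu|\le2\eta$ w.h.p. Tile $B_k$ by windows $H$ of length $L$, leaving fewer than $L$ indices. The blocks of $\widehat t$ contained in $H$ are optimal for their union, so at most $\kappa^\eta(H)+1$ blocks start in $H$. By the law of large numbers, at most $\varepsilon|B_k|$ blocks start in $B_k$ w.h.p.

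The choice $\nu=\lambda_c$ defines the $\eta$ of the theorem and handles the true blocks with $|\lambda_k|\le\lambda_c$. For the others take $\nu=|\lambda_k|$. Summing over $k$ ends the proof. ∎

### 5.8. Proof of Theorems 2(iii) and 4(ii)

**Theorem 2(iii).** The bound $\lambda_c^2\ge1/V_1$ follows from $\gamma(\lambda)\ge1-\lambda^2V_1$. Under (2), formula (9) and induction on $m$ give $\mathbb E\sum_te^{g_\lambda(t)/4}\le1$, where the sum is over segmentations of $[0,m)$. Jensen's inequality then gives $\gamma(\lambda)=0$.

If $\alpha\le2$, (2) holds for large $\lambda$. If $\alpha=2$ and $\beta\lambda^2>8$, the series in (2) converges, and its dependence on $w_1$ is the factor $e^{-\lambda^2w_1/8}$. So (2) holds for large $w_1$.

Now suppose that $\alpha>2$, or that $\alpha=2$ and $\beta\lambda^2<8$. Lemma 6 gives
$$\max_{h\le s<2h}g_\lambda([0,s))\ge-\lambda^2V_{2h}-2\lambda\min_{h\le s<2h}N([0,s)\times[s,\infty))\longrightarrow\infty$$
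in probability. For $\alpha=2$ this uses $2\lambda\sqrt{2\beta}>\beta\lambda^2$. By Lemma 2, $\lambda\le\lambda_c$. ∎

**Theorem 4(ii).** Take $B=B_k$ with $\lambda_k=\lambda=\underline\lambda$, and let $h=\lfloor|B|/(6K_{\max})\rfloor$. Tile $B$, up to a remainder, by a bounded number of windows of length $3h$. A segmentation with fewer than $K_{\max}$ blocks has a block containing a whole window.

Fix a window $H=[v,v+3h)$. It suffices to show that w.h.p. every $I=[a,b)\supset H$ can be cut at some $s\in[v+h,v+2h]$ with a strict increase of $S$. Such a cut respects the minimal length for large $n$.

Write $y=y_I$, $I_s=[a,s)$ and $R_s=[a,s)\times[s,b)$. By (4), the increase is at least
$$W_{I_s}(y_{I_s}-y)^2+W(R_s)(y^2-2yy_{R_s}).$$
Fix a small $\varepsilon\in(0,\lambda)$. All estimates below are uniform in $I$.

*Case $|y-\lambda|>\varepsilon$.* Let $P=D(I_{v+2h})\setminus D(I_{v+h})$. Its weight is at least $w_0h$, and its entries outside $D(B)$ have weight at most $V_h=o(n)$. With a union bound, this gives $y_P=\lambda+o_{\mathbb P}(1)$.

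The values of $W_{I_s}(y_{I_s}-y)$ at $s=v+2h$ and $s=v+h$ differ by $W(P)(y_P-y)$. So w.h.p. one of them has absolute value at least $cn$. As $W_{I_s}\le\overline wn$, the first term of the increase is at least $cn$ for that $s$. The second term is at least $-W(R_s)y_{R_s}^2=-O_{\mathbb P}(\log n)$, because $W(R_s)\le V_n$.

*Case $|y-\lambda|\le\varepsilon$.* Let $R_s^0=[v,s)\times[s,v+3h)$, and choose $s\in[v+h,v+2h)$ to minimize $N(R_s^0)$. This choice depends only on the noise in $D(H)$.

The set $R_s\setminus R_s^0$ is the intersection of a quadrant with $([1,s)\times[s,n+1))\setminus D(H)$. The latter has weight at most $n\sum_{d>h}w_d=O(1)$. By Lemma 4, applied conditionally on $s$, the entries of $R_s\setminus R_s^0$ contribute $O_{\mathbb P}(1)$ to the second term. Since $y^2-2y\widehat\lambda_k\ge-\widehat\lambda_k^2$, the increase is at least
$$-\widehat\lambda_k^2V_{2h}-2yN(R_s^0)-O_{\mathbb P}(1).$$
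By Lemma 6, this tends to infinity in probability when $\varepsilon$ is small enough. ∎

### 5.9. Deviation inequalities

We use the following standard results.

- **Kingman (1968).** Let $X([a,b))$ be integrable, stationary, ergodic and superadditive, with $\sup_m\mathbb EX([0,m))/m$ finite. Then $X([0,m))/m$ converges to this supremum almost surely and in mean.
- **Gaussian concentration** (Boucheron et al., 2013). A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $z$ with probability at most $e^{-z^2/2}$.
- **Maurey (1991).** For a standard Gaussian vector $\xi$ and a Borel set $\mathcal E$,
$$\mathbb P(\xi\in\mathcal E)\,\mathbb P(\operatorname{dist}(\xi,\mathcal E)\ge z)\le e^{-z^2/4}.\tag{17}$$
- **Sudakov–Fernique** (Boucheron et al., 2013). If centered Gaussian vectors satisfy $\mathbb E(X_s-X_r)^2\ge\mathbb E(X'_s-X'_r)^2$ for all $r,s$, then $\mathbb E\max X\ge\mathbb E\max X'$.
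- **Lévy** (Ledoux and Talagrand, 1991). Partial sums $\Sigma_k$ of independent symmetric vectors in a normed space satisfy $\mathbb P(\max_{k\le m}\|\Sigma_k\|>x)\le2\mathbb P(\|\Sigma_m\|>x)$.

A *quadrant* is a set $\{(i,j):\pm i\le a,\ \pm j\le b\}$.

**Lemma 4.** *If $0<W(E)<\infty$, then, with the supremum taken over quadrants,*
$$\mathbb P\Big(\sup_Q|N(E\cap Q)|>x\Big)\le32\,e^{-x^2/(2W(E))}.$$

*Proof.* By approximation, assume $E$ finite. Fix one of the four choices of signs. Apply Lévy's inequality in the row index, with the maximum over column thresholds as the norm. Then apply it in the column index. This gives the bound $4\mathbb P(|N(E)|>x)\le8e^{-x^2/(2W(E))}$. ∎

**Lemma 5.** *If $\alpha\le2$ and $\varepsilon>0$, then almost surely*
$$\sup_{a,b\ge1}\big\{Z(R(a,b))^2-\varepsilon\,\omega(a,b)\big\}<\infty.$$

*Proof.* By symmetry, consider $a\le b$. Group the pairs according to $2^p\le a<2^{p+1}$ and $u\le\omega(a,b)<2u$, where $u=2^kw_1$ and $p,k\ge0$.

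By (A2), $w_{d'}\le Cw_d$ for $d'\ge d$, so $\omega(2^{p+1},b)\le C\omega(a,b)$. The rectangles of one group thus lie in a common set of weight at most $Cu$. By Lemma 4, the supremum over a group is finite, and it is positive with probability at most $32e^{-c\varepsilon u}$.

A nonempty group has $2u\ge U_{2^p}\ge cp$, so there are at most $Cu$ nonempty groups for each $u$. The Borel–Cantelli lemma concludes. ∎

**Lemma 6.** *Let $X_s=N([0,s)\times[s,b))$ for $h\le s<2h$, where $b=3h$ or $b=\infty$, and let $h\to\infty$. If $\alpha>2$, then $\max_sX_s\to\infty$ in probability. If $\alpha=2$, then $\max_sX_s\ge(\sqrt{2\beta}-o_{\mathbb P}(1))\log h$. The same holds for $-X_s$.*

*Proof.* The variances are at most $V_{2h}$, so the maximum lies within $O_{\mathbb P}(\sqrt{V_{2h}})$ of its mean. For $r<s$, the two rectangles differ by $[0,r)\times[r,s)$ and $[r,s)\times[s,b)$. Hence
$$\mathbb E(X_s-X_r)^2\ge2U_{s-r}\ge2w_1.$$
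Comparison with independent variables of variance $w_1$ shows that the mean of the maximum diverges. This settles $\alpha>2$.

For $\alpha=2$ we compare with a branching random walk, a standard device for log-correlated fields (see Bramson and Zeitouni, 2012). Fix $\varepsilon\in(0,1)$. Take an integer $p$ so large that $U_\ell\ge(1-\varepsilon)\beta\log\ell$ for $\ell\ge p$, and that the expected maximum of $p$ independent standard Gaussian variables is at least $\sqrt{2(1-\varepsilon)\log p}$.

Let $q$ be the largest integer with $(2p)^{q+1}\le h$, and consider the points
$$s=h+\sum_{k=1}^qa_k(2p)^k,\qquad a_k\in\{0,\dots,p-1\}.$$
If $k$ is the highest digit at which two such points differ, their distance is at least $p^k$. Their increment then has variance at least $2k(1-\varepsilon)\beta\log p$. This is the corresponding variance for a branching random walk on the $p$-ary tree of depth $q$, with Gaussian steps of variance $(1-\varepsilon)\beta\log p$.

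Following the largest step at each level and applying the Sudakov–Fernique inequality gives
$$\mathbb E\max_sX_s\ge(1-\varepsilon)\sqrt{2\beta}\,q\log p .$$
Finally $q\sim\log h/\log(2p)$. Let $p\to\infty$ and then $\varepsilon\to0$. ∎
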